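# The throughput of deterministic acknowledgment-based schedules on a restrained channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ stations sharing a multiple-access channel on which at most $k$ stations may be switched on in a round. Packets are injected by a leaky-bucket adversary of arbitrary burstiness. We study deterministic acknowledgment-based protocols in the sense of Hradovich, Klonowski and Kowalski: a station that has a packet transmits according to a fixed function of its name and the global round number. Those authors placed the best throughput of such protocols between $\Omega(\frac{k}{n\log^2 n})$ and $\min\{\frac kn,\frac1{3\log n}\}$. We prove that for all $1\le k\le n$ it is
$$\Theta\left(\min\left\{\frac{k\log(2n/k)}{n\log n},\ \frac1{\log^2 n}\right\}\right).$$
Thus neither earlier bound is tight in general. In particular, every protocol of this class has throughput $O(1/\log^2 n)$, even on an unrestrained channel. The matching protocol is obtained by the probabilistic method and stores at most $2n+b$ packets against burstiness $b$.

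## 1 Introduction

Devices that communicate over one medium have to take turns, because simultaneous transmissions destroy each other. The simplest way to organize them is to give every device a timetable in advance. A device then needs only a clock and an acknowledgment of its own successful transmission. It does not listen to the others and keeps no record of the past.

A system may also have a limit on its peak power. Hradovich et al. [12] model this by a *$k$-restrained channel*, on which at most $k$ of the $n$ stations are switched on in any round. They measure a protocol by its *throughput*, the highest rate of adversarial packet injection under which the queues stay bounded.

For protocols that listen to the channel, the throughput question is settled in [12]. With a constant restrain, adaptive protocols achieve rate $1$, and full-sensing protocols with collision detection achieve every rate below $1$. Both results are optimal (see [5] for the latter). For protocols that follow a timetable, called *acknowledgment-based* in [12], a gap remains. Their Interleaved Selectors protocol guarantees throughput $\Omega(\frac{k}{n\log^2n})$, while their upper bound is $\min\{\frac kn,\frac1{3\log n}\}$.

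**Our contribution.** We close this gap up to an absolute constant factor, for every $n\ge2$ and $1\le k\le n$. Let
$$L(n,k)=\frac{n\log n}{k\log(2n/k)}+\log^2n .$$
We show that the best throughput of a deterministic acknowledgment-based protocol with a global clock and restrain $k$ is $\Theta(1/L(n,k))$. The table lists the orders of magnitude in a few cases.

| Restrain $k$ | Protocol of [12] | Upper bound of [12] | Optimum (this paper) |
|---|---|---|---|
| at most $n^{1-\varepsilon}$, fixed $\varepsilon>0$ | $k/(n\log^2n)$ | $k/n$ | $k/n$ |
| $n/\log^2n$ | $1/\log^4n$ | $1/\log^2n$ | $\log\log n/\log^3n$ |
| $n/\log n$ | $1/\log^3n$ | $1/\log n$ | $1/\log^2n$ |
| $\Theta(n)$ | $1/\log^2n$ | $1/\log n$ | $1/\log^2n$ |

Our protocol improves the earlier guarantee by an unbounded factor whenever $k=o(n)$. Our upper bound improves the earlier one by an unbounded factor whenever $k=n^{1-o(1)}$.

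The main part of the work is the upper bound $O(1/\log^2n)$. The adversary looks for small sets of stations that block each other for a long time. Roughly speaking, to exclude such sets of size $x$, the timetable must spend $\Omega(x\log n)$ rounds of each time window on that size, and there are $\Omega(\log n)$ scales of $x$ to serve. The difficulty is to show that these costs add up for an arbitrary timetable, which need not be periodic or treat the stations alike. We do this with a potential function.

The protocol is not explicit, and we have not optimized the constants, some of which are very large.

### 1.1 Previous and related work

Our model is that of Hradovich et al. [12], which is the closest earlier work. The restrain appears as an energy cap in Chlebus et al. [4], who route packets at rates close to $k/n$. In their algorithm only the on/off pattern is fixed in advance, and the stations listen and relay packets.

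Deterministic protocols for stations with adversarially filled queues were introduced by Chlebus et al. [6]. Their acknowledgment-based protocols restart a fixed transmission sequence for each packet. For that variant they proved the bounds $\Omega(1/\log^2n)$ and $3/(1+\log n)$. Our results concern sequences indexed by global time and do not cover it.

Garncarek et al. studied memoryless policies on an unrestrained channel, in which a station may inspect its own queue. They proved the bounds $\Omega(1/\log^2n)$ and $O(1/\log n)$ in [9], and reported a policy stable at rate $\Omega(1/\log n)$ in [10]. That class is wider than ours, and we compare only with the stated results, not with the constructions. By Theorem 3.6 below, a deterministic memoryless policy can have the latter guarantee for every burstiness only if it uses more about its queue than whether it is empty.

For randomized protocols we refer to the survey [2] and to the recent papers of Cai et al. [3] on global clocks and of Goldberg and Lapinskas [11] on backoff.

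Several of our tools have classical origins. Clementi et al. [7] proved the $\Omega(x\log(n/x))$ lower bound for selective families, which concerns a single scale $x$. Obtaining a second logarithm by summing over scales goes back to the radio broadcast lower bound of Alon et al. [1]. Stopping sets come from coding theory [8], and our use of parities is the pigeonhole argument behind the sphere-packing bound. The parsing argument in Section 3.2 follows the analysis of Lempel–Ziv compression [14]. Random transmission schedules for conflict resolution go back to Komlós and Greenberg [13]. Our proofs do not rely on any result of the cited papers.

### 1.2 Organization of this paper

Section 2 describes the model. Section 3 proves the two upper bounds on throughput. Section 4 presents and analyzes the matching protocol, and ends with the main result, Corollary 4.4. Conclusions are in Appendix A.

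## 2 Model

There are $n\ge2$ stations with names in $N=\{1,\dots,n\}$. Time consists of rounds $1,2,\dots$, and every station knows the current round number. A transmission succeeds if it is the only one in its round, and the packet then leaves the system. An *interval* is a finite nonempty set of consecutive rounds. We write $\log$ for the binary logarithm.

**Packets arrival.** Each station has a queue, initially empty. A $(\rho,b)$-*leaky-bucket* adversary injects at most $\rho\tau+b$ packets in any $\tau$ consecutive rounds, into stations of its choice. We call $\rho$ the injection rate and $b$ the burstiness. Injections happen at the beginning of a round. We write $A_t$ for the set of stations with nonempty queues after the injections of round $t$.

**Protocol family.** An *acknowledgment-based protocol* is a sequence $S_1,S_2,\dots$ of subsets of $N$, fixed in advance. Exactly the stations of $S_t\cap A_t$ transmit in round $t$. As in [12], a set $S$ *hits* $X$ if $|S\cap X|=1$, and *avoids* $X$ if $S\cap X=\emptyset$. So round $t$ is successful exactly when $S_t$ hits $A_t$.

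**Channel restrain.** A protocol has *restrain* $k$ if $|S_t|\le k$ for all $t$. The case $k=n$ is the unrestrained channel.

**Protocol quality measures.** A protocol is *stable* at rate $\rho$ if, for every $b$, its queues stay bounded by a function of $n,\rho,b$ against the $(\rho,b)$ adversary. Its *throughput* is the supremum of such rates. Throughput is always at most $1$.

## 3 Limitations of acknowledgment-based protocols

Throughout this section we fix an arbitrary protocol $S_1,S_2,\dots$. We first reduce instability to a combinatorial quantity, the cost of blocking a station. We then bound this cost in two ways.

### 3.1 Blocking a station

**Definition 3.1.** A nonempty set $X\subseteq N$ is a *stopping set* for a set of rounds $I$ if no $S_t$ with $t\in I$ hits $X$.

Suppose $X$ is a stopping set for an interval $I$, and all its members have packets in the first round of $I$. Whenever one of them transmits, so does another. By induction, none of them succeeds during $I$, whatever the other queues contain.

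**Definition 3.2.** A *plan* for a station $v$ on an interval $I$ is a partition of $I$ into subintervals, each of one of two kinds:

- a single round, with price $1$;
- a subinterval together with a stopping set $X\ni v$ for it, with price $|X|$.

The *cost* $c(I,v)$ is the least total price of a plan. For nonempty $U\subseteq N$, let $\bar c(I,U)$ be the average of $c(I,v)$ over $v\in U$.

The adversary executes a plan piece by piece. In a piece of the first kind it injects one packet into $v$. At the start of a piece of the second kind it injects one packet into every member of $X$. A cheapest plan thus uses $c(I,v)$ packets, and $v$ receives at least as many of them as it transmits successfully during $I$.

The following properties are immediate.

- **(C1)** $c(I,v)$ is an integer between $1$ and $|I|$.
- **(C2)** If $I$ is cut into intervals $I_1,\dots,I_s$, then $c(I,v)\le\sum_ic(I_i,v)$.
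- **(C3)** If $X$ is a stopping set for $I$, then $c(I,v)\le|X|$ for all $v\in X$.

**Lemma 3.1.** *Let $T$ be a positive integer, and suppose that $\bar c(I,N)\le\sigma T$ for every interval $I$ of length $T$. Then for some $b$ the $(3\sigma,b)$ adversary can produce an execution with an unbounded queue. In particular, the throughput is at most $3\sigma$.*

*Proof.* Put $B=\sigma T$. By (C1), $B\ge1$. Cut time into epochs $E_1,E_2,\dots$ of length $T$, and let
$$a_v(\ell)=\liminf_{e\to\infty}\ \sum_{i=e}^{e+\ell-1}c(E_i,v).$$
The function $a_v$ is superadditive. By Fekete's lemma, $a_v(\ell)/\ell$ converges to its supremum $\alpha_v$. Since $\sum_va_v(\ell)\le nB\ell$, some station $v$ has $\alpha_v\le B$. Fix this $v$, and fix $\ell$ with $a_v(\ell)\ge\ell\alpha_v-\ell/(4T)$. By the cost of a run of epochs we mean the sum of $c(E_i,v)$ over the run.

Costs are integers. So for every $M$ there are arbitrarily late runs of $M\ell$ epochs with cost $a_v(M\ell)\le M\ell\alpha_v$. Cut such a run into $M$ blocks of $\ell$ epochs. If the run is late enough, each block costs at least $a_v(\ell)$. The excesses of the blocks over $a_v(\ell)$ sum to at most $M\ell/(4T)$.

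Call a block *expensive* if it costs more than $2B\ell$. Its excess is then more than $B\ell\ge\ell$, so at most $M/(4T)$ blocks are expensive.

In expensive blocks the adversary does nothing. In every other block it executes the cheapest plans for $v$ and injects $\ell$ additional packets into $v$. Over the run, the queue of $v$ grows by at least
$$\frac{3M}4\cdot\ell-\frac M{4T}\cdot\ell T=\frac{M\ell}2 .$$

Do this in disjoint runs for $M=1,2,\dots$, and inject nothing elsewhere. Each block has $\ell T$ rounds and receives at most $3B\ell=3\sigma\ell T$ packets. Any interval meets at most two blocks that it does not contain. Hence the injections have rate $3\sigma$ and burstiness $6B\ell$. ∎

### 3.2 The limitation caused by the restrain

If two stations have the same timetable on an interval, they form a stopping set for it. A restrained timetable is sparse, so it takes long to tell a typical station apart from all the others.

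**Theorem 3.2.** *Every acknowledgment-based protocol with restrain $k$ has throughput at most $75\,\frac{k\log(2n/k)}{n\log n}$.*

*Proof.* Put $\Lambda=\log(2n/k)\ge1$ and $\theta=k\Lambda/(n\log n)$. Fix an integer $T\ge2/\theta$ and an interval $I$ of length $T$. By Lemma 3.1 it suffices to show that $\bar c(I,N)\le25\theta T$.

Suppose first that $k\le\sqrt n$, so that $k/n\le2\theta$. Let $d_v$ be the number of rounds $t\in I$ with $v\in S_t$. The set $\{v\}$ is a stopping set for any interval without such rounds, so $c(I,v)\le2d_v+1$. Since $\sum_vd_v\le kT$, we get $\bar c(I,N)\le4\theta T+1\le25\theta T$.

Now let $k>\sqrt n$. The *word* of $v$ on an interval is the binary sequence that marks the rounds $t$ with $v\in S_t$. For each $v$, parse $I$ from left to right. The next *phrase* is the shortest nonempty prefix of the unparsed part on which the word of $v$ differs from the word of every other station. Stop when no such prefix exists, and let $f_v$ be the number of phrases.

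On a phrase without its last round, $v$ has the same word as some other station. The same holds on the unparsed remainder. Therefore $c(I,v)\le3f_v+2$.

Let $p=k/(2n)$. Give a phrase whose word has $i$ ones and $j$ zeros the weight $p^i(1-p)^j$. We count the phrases of all stations in two groups.

*Weight below $n^{-1/2}$.* Since $p\le1/2$, we have $1-p\ge4^{-p}$. The product of the weights of all phrases is therefore at least
$$p^{kT}(1-p)^{nT}\ge2^{-2kT\Lambda}.$$
So this group has at most $4kT\Lambda/\log n=4\theta nT$ phrases.

*Weight at least $n^{-1/2}$.* Consider the phrases that start in a given round. They belong to different stations. By the definition of a phrase, none of their words is equal to, or a prefix of, another. Their weights are thus probabilities of disjoint events, and sum to at most $1$. So this group has at most $T\sqrt n$ phrases. With $y=k/\sqrt n>1$ we have
$$\tfrac12\log n\le\Lambda+\log y\le2y\Lambda,$$
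which gives $T\sqrt n\le4\theta nT$.

The average of $f_v$ is thus at most $8\theta T$. Hence $\bar c(I,N)\le24\theta T+2\le25\theta T$. ∎

### 3.3 Sets of stations without small stopping sets

From now on the restrain plays no role. For $\lambda\ge0$ let
$$\phi(\lambda)=\frac{\sqrt\lambda}{1+\sqrt\lambda},\qquad\psi(\lambda)=1-\phi(\lambda)=\frac1{1+\sqrt\lambda}.$$
The function $\phi$ is concave and strictly increasing. Given a parameter $q>0$, a finite set of rounds $I$ and a set of stations $U$, define
$$\lambda_t(U)=q\,|S_t\cap U|,\qquad F(I,U)=\sum_{t\in I}\phi(\lambda_t(U)).$$
The *potential* $F(I,U)$ lies between $0$ and $|I|$. It is additive in $I$ and nondecreasing in $U$.

We will show that if $U$ contains no small stopping set, then passing to a suitable constant fraction of $U$ lowers the potential substantially. We start with a counting lemma.

**Lemma 3.3.** *Let $x$ be a positive even integer, and let $U$ be a set of $m\ge x$ stations that contains no stopping set for $I$ of size at most $2x$. Let $H\subseteq I$, and for $Y\subseteq U$ put*
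$$\Gamma(Y)=\sum_{t\in H}\max\{0,\,2-|S_t\cap Y|\}.$$
*Let $\mathcal X$ be a family of $x$-element subsets of $U$ such that*

1. *for each $t\in I\setminus H$, the parity of $|S_t\cap X|$ is the same for all $X\in\mathcal X$;*
2. *$\Gamma(Y)\le\gamma$ for every $(x/2)$-element subset $Y$ of a member of $\mathcal X$.*

*Then $|\mathcal X|\le x^{x/2}\,2^\gamma\binom m{x/2}$.*

*Proof.* Say that $Y$ *fits* a vector $z\in\{0,1\}^I$ if the congruence $|S_t\cap Y|\equiv z_t\pmod2$ holds for all $t\in I\setminus H$, and also for those $t\in H$ with $|S_t\cap Y|\le1$.

Any two nonempty sets $Y,Y'\subseteq U$ of size at most $x$ that fit the same $z$ must intersect. Indeed, suppose they are disjoint. Some $S_t$ with $t\in I$ hits $Y\cup Y'$, so one of the numbers $|S_t\cap Y|$, $|S_t\cap Y'|$ is $0$ and the other is $1$. Both would be congruent to $z_t$, which is impossible.

Let $\mathcal X_j$ be the family of $j$-element subsets of members of $\mathcal X$. Put
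$$Z_j(z)=\sum_{Y\in\mathcal X_j,\ Y\text{ fits }z}2^{\Gamma(Y)},\qquad Z_j=\max_zZ_j(z).$$

We claim that $Z_j\le xZ_{j-1}$ for $x/2<j\le x$. We may assume $Z_j>0$. Take $z$ attaining $Z_j$. The sets counted in $Z_j(z)$ pairwise intersect and have at most $x$ elements. So there is a station $a$ such that those containing $a$ contribute at least $Z_j/x$.

Define a random vector $z'$ as follows:

- if $a\notin S_t$, let $z'_t=z_t$;
- if $a\in S_t$ and $t\notin H$, let $z'_t=1-z_t$;
- if $a\in S_t$ and $t\in H$, let $z'_t$ be an independent fair bit.

Suppose $Y\ni a$ fits $z$. Then $Y\setminus\{a\}$ fits $z'$ with probability $2^{-r}$, where $r$ counts the rounds $t\in H$ with $a\in S_t$ and $|S_t\cap Y|\le2$. This number $r$ is exactly $\Gamma(Y\setminus\{a\})-\Gamma(Y)$. Hence the expected contribution of $Y\setminus\{a\}$ to $Z_{j-1}(z')$ is $2^{\Gamma(Y)}$. Summing over $Y$ gives $Z_{j-1}\ge\mathbb E\,Z_{j-1}(z')\ge Z_j/x$, as claimed.

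Finally, let $z$ carry the common parities on $I\setminus H$ and independent fair bits on $H$. Each $X\in\mathcal X$ fits $z$ with probability at least $2^{-\Gamma(X)}$, so $Z_x\ge|\mathcal X|$. Condition 2 gives $Z_{x/2}\le2^\gamma\binom m{x/2}$. Applying the claim $x/2$ times finishes the proof. ∎

**Lemma 3.4.** *Let $x$ be a positive multiple of $8$, let $m\ge16x^4$ be a multiple of $2^{12}$, and let $q=x/m$. Suppose that a set $U$ of $m$ stations contains no stopping set for $I$ of size at most $2x$. Then some $W\subseteq U$ with $|W|=2^{-12}m$ satisfies*
$$F(I,U)-F(I,W)\ge\frac{x\log m}{288}.$$

*Proof.* Remove from $I$ the rounds in which $S_t$ avoids $U$. This changes neither the hypothesis nor the conclusion. Some rounds remain, because no singleton in $U$ is a stopping set.

Let $\Delta$ be the maximum of $F(I,U)-F(I,W)$ over all $W\subseteq U$ of size $2^{-12}m$. Call $W\subseteq U$ *large* if $|W|\ge2^{-12}m$. By monotonicity,
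$$F(I,U)-F(I,W)\le\Delta\qquad\text{for every large }W.\tag{1}$$

Write $\lambda_t=\lambda_t(U)$. Call a round *heavy* if $\lambda_t\ge1$ and *light* otherwise, and let $H$ be the set of heavy rounds. We will apply Lemma 3.3 to a family of typical $x$-element subsets of $U$.

*Step 1: consequences of (1).* Apply (1) to a uniformly random $W\subseteq U$ of size $m/16$. By Jensen's inequality,
$$\sum_{t\in I}\bigl(\phi(\lambda_t)-\phi(\lambda_t/16)\bigr)\le\Delta .$$
In particular $\Delta>0$. With $u=\sqrt{\lambda_t}$, the summand equals $\frac{3u}{(1+u)(4+u)}$. This is at least $u/4$ for a light round, and at least $\psi(\lambda_t)/2$ for a heavy one. Therefore
$$\sum_{t\in I\setminus H}\sqrt{\lambda_t}\le4\Delta,\tag{2}$$
and $\sum_{t\in H}\psi(\lambda_t)\le2\Delta$. The left side of (1) is the sum over $t\in I$ of the nonnegative terms $\psi(\lambda_t(W))-\psi(\lambda_t)$. It follows that
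$$\sum_{t\in H}\psi(\lambda_t(W))\le3\Delta\qquad\text{for every large }W.\tag{3}$$

*Step 2: few heavy rounds avoid a random set.* Let $R\subseteq H$ have size $g\ge6\Delta$, and put $d=g^3/(36\Delta^2x)$. Let $W_R$ be the set of stations of $U$ that belong to $S_t$ for fewer than $d$ rounds $t\in R$.

We claim that $W_R$ is not large. The average of $\lambda_t(W_R)$ over $t\in R$ is less than $qmd/g=(g/(6\Delta))^2$. As $\psi$ is convex and strictly decreasing,
$$\sum_{t\in R}\psi(\lambda_t(W_R))>\frac g{1+g/(6\Delta)}\ge3\Delta .$$
The claim now follows from (3).

Draw $x/4$ stations from $U$, one at a time, independently and uniformly. At each moment, let $R$ be the set of heavy rounds $t$ such that $S_t$ avoids the stations drawn so far, and let $g=|R|$. Call a draw *bad* if $g>12\Delta$ before it and the drawn station lies in $W_R$. Given any history, a draw is bad with probability at most $2^{-12}$.

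Suppose that $g>12\Delta$ at the end. Then every draw that is not bad lowers $g$ to some $g'$ with $0<g'\le g-d$, and so
$$\frac1{g'^2}\ge\frac1{g^2}+\frac{2d}{g^3}=\frac1{g^2}+\frac1{18\Delta^2x}.$$
No draw increases $g$. Hence $x/8$ draws that are not bad would force $g\le12\Delta$. So at least $x/8$ draws are bad, which has probability at most $2^{x/4}\cdot2^{-12x/8}=2^{-5x/4}$.

Now draw $a_1,\dots,a_x$ from $U$ independently and uniformly, and take a union bound over the at most $2^x$ sets of $x/4$ indices. With probability at least $1-2^{-x/4}\ge3/4$, the following holds:

> (∗) For every set of $x/4$ indices, the corresponding set of stations is avoided in at most $12\Delta$ heavy rounds.

*Step 3: the light rounds have few typical parity vectors.* For a light round $t$, let $\pi_t$ be the parity of the number of indices $i$ with $a_i\in S_t$. Then $\Pr[\pi_t=1]\le\lambda_t$.

Let $Q$ be the product distribution on $\{0,1\}^{I\setminus H}$ in which coordinate $t$ equals $1$ with probability $\lambda_t/2$. For $0<\lambda\le1$ we have $-\log(1-\lambda/2)\le\lambda$ and $\lambda\log(4/\lambda)\le3\sqrt\lambda$. By (2),
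$$\mathbb E\log\frac1{Q(\pi)}\le\sum_{t\in I\setminus H}\Bigl(\lambda_t\log\frac2{\lambda_t}+\lambda_t\Bigr)\le12\Delta .$$
By Markov's inequality, $Q(\pi)\ge2^{-48\Delta}$ with probability at least $3/4$. At most $2^{48\Delta}$ vectors satisfy this inequality.

*Step 4: counting.* The stations $a_1,\dots,a_x$ are distinct with probability at least $1-x^2/m\ge3/4$. So with probability at least $1/4$ they are distinct, satisfy (∗), and have $Q(\pi)\ge2^{-48\Delta}$. These outcomes give at least $m^x/(4\,x!)\ge\frac14\binom mx$ different $x$-element sets. By the pigeonhole principle, some family $\mathcal X$ of at least $\frac14\,2^{-48\Delta}\binom mx$ of them shares one parity vector.

Let $Y$ be an $(x/2)$-element subset of a member of $\mathcal X$, and split it into two equal parts. The number $\max\{0,2-|S_t\cap Y|\}$ is at most the number of parts that $S_t$ avoids. By (∗), $\Gamma(Y)\le24\Delta$.

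Lemma 3.3 therefore applies with $\gamma=24\Delta$. Since $\binom mx/\binom m{x/2}\ge(m/(2x))^{x/2}$, it gives
$$2^{72\Delta}\ge\frac14\Bigl(\frac m{2x^2}\Bigr)^{x/2}\ge\Bigl(\frac m{4x^2}\Bigr)^{x/2}\ge m^{x/4}.$$
Hence $\Delta\ge x\log m/288$. ∎

### 3.4 The limitation that holds for every restrain

We now add up the potential drops over many scales. Assume that $\log n\ge2^{19}$. Let $K=2^{13}$, and let $\mu$ be the power of two with $\sqrt n\le\mu<2\sqrt n$.

Let $\sigma\le1$ and $T\le n^{1/8}$ be integer powers of two with $\sigma T\ge1$. Note that $\mu T\le n$. We say that $P(\sigma,T)$ holds if
$$\bar c(I,U)\le\sigma T\quad\text{for every interval $I$ of length $T$ and every $U\subseteq N$ of size $\mu T$.}$$

The next lemma halves the cost per round, at the price of longer intervals and larger sets.

**Lemma 3.5.** *Let $\eta=\min\{1/8,\ 2^{-30}\sigma\log n\}$ and $J=\lceil1/\eta\rceil$. If $P(\sigma,T)$ holds and $K^JT\le n^{1/8}$, then $P(\sigma/2,K^JT)$ holds.*

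*Proof.* We use the potential with $q=\sigma/(8\mu)$. Put $T_j=K^jT$ and
$$G(I,U)=\bar c(I,U)-\frac\sigma4F(I,U),\qquad h_j=\max\{1/4,\ 1-j\eta\}.$$
We prove by induction on $j\le J$ that
$$G(I,U)\le h_j\,\sigma T_j\qquad\text{whenever }|I|=T_j\text{ and }|U|=\mu T_j.\tag{4}$$
This suffices, because $h_J=1/4$ and $F(I,U)\le|I|$ then give $\bar c(I,U)\le\sigma T_J/2$.

For $j=0$, inequality (4) follows from $P(\sigma,T)$. Let $j\ge1$, fix $I$ and $U$, and put $x=\sigma T_j/16$. We may assume that $G(I,U)>\sigma T_j/4$, and hence $\bar c(I,U)>4x$.

It is enough to find $W\subseteq U$ of size $|U|/K$ with
$$G(I,W)\ge G(I,U)+\eta\,\sigma T_j.\tag{5}$$
Indeed, cut $I$ into $K$ intervals of length $T_{j-1}$. By (C2), the additivity of $F$ and the inductive hypothesis, $G(I,W)\le h_{j-1}\sigma T_j$. Since $h_{j-1}-\eta\le h_j$, inequality (4) follows.

Let $W^*$ consist of the $|U|/K$ stations of $U$ with the highest costs $c(I,v)$, with ties broken arbitrarily. Put $\delta=\bar c(I,W^*)-\bar c(I,U)\ge0$.

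*Case 1: $\delta\ge\eta\sigma T_j$.* Then $W^*$ satisfies (5), because $F(I,W^*)\le F(I,U)$.

*Case 2: $\delta<\eta\sigma T_j$.* Then $\delta<2x$. Every subset of $U$ with at least $|U|/K$ elements has average cost at most $\bar c(I,U)+\delta$.

Let $U'$ be the half of $U$ with the highest costs. The other half has average cost at least $\bar c(I,U)-\delta>2x$. So every station of $U'$ has cost above $2x$. By (C3), $U'$ contains no stopping set for $I$ of size at most $2x$.

We apply Lemma 3.4 to $U'$, with $m=\mu T_j/2$. Its numerical assumptions hold: $x/m=q$, the numbers $x\ge2^9$ and $m\ge2^{12}$ are powers of two, and $16x^4\le T_j^4\le\sqrt n\le m$. We obtain $W\subseteq U'$ of size $|U|/K$ with
$$F(I,U)-F(I,W)\ge F(I,U')-F(I,W)\ge\frac{x\log m}{288}\ge2^{-14}\sigma T_j\log n\ge8K\eta T_j .$$

The set $U\setminus W$ has average cost at most $\bar c(I,U)+\delta$. Hence $\bar c(I,W)\ge\bar c(I,U)-K\delta$. Altogether,
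$$G(I,W)-G(I,U)\ge2K\eta\sigma T_j-K\delta\ge K\eta\sigma T_j,$$
which proves (5). ∎

**Theorem 3.6.** *For every $n\ge2$, every acknowledgment-based protocol has throughput at most $2^{41}/\log^2n$, whatever its restrain.*

*Proof.* If $\log n<2^{19}$, the bound exceeds $1$. Otherwise let $r\ge0$ be the largest integer with $2^r\le2^{-38}\log^2n$.

Property $P(1,1)$ holds by (C1). Apply Lemma 3.5 successively with $\sigma=2^{-i}$ for $i=0,\dots,r-1$. The product $\sigma T$ never decreases, and application $i$ has $J\le9+2^{30+i}/\log n$. So the final length $T$ satisfies
$$\log T\le13\Bigl(9r+\frac{2^{30+r}}{\log n}\Bigr)\le234\log\log n+\frac{13}{256}\log n\le\frac18\log n .$$
All the applications are therefore legitimate, and $P(2^{-r},T)$ holds.

Averaging over all sets $U$ of size $\mu T$ gives $\bar c(I,N)\le2^{-r}T$ for every interval $I$ of length $T$. By Lemma 3.1, the throughput is at most $3\cdot2^{-r}\le2^{41}/\log^2n$. ∎

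## 4 Algorithm

### 4.1 The Frames protocol

**High level description.** The protocol repeats a fixed *cycle* of $5n$ *frames*. Each frame is a sequence of $O(L(n,k))$ sets of size at most $k$. It consists of partitions of $N$, which serve small sets of nonempty stations, and sets of geometrically growing sizes, which serve the larger ones.

The frames are chosen at random once, before the execution, and the adversary knows them. The analysis uses the fact that a queue can empty only through a success. If a cycle has few successes, then $A_t$ changes few times during it. There are few such histories, so one choice of frames can handle all of them.

**Technical description.** Let
$$r_1=\Bigl\lceil\frac{34\log n}{\log(2n/k)}\Bigr\rceil,\qquad r_2=\lceil136\ln n\rceil,$$
and let $s^*$ be the largest power of two not exceeding $k$. A *random frame* lists the following sets, with all choices independent.

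1. Repeat $r_1$ times: take a uniformly random permutation of $N$, cut it at fixed positions into $\lceil n/k\rceil$ groups of size at most $k$, and list the groups.
2. For each power of two $s$ with $1\le s<s^*$, list $r_2$ uniformly random $s$-element subsets of $N$.
3. List $r_2\lceil\sqrt{n/k}\,\rceil$ uniformly random $s^*$-element subsets of $N$.

Every listed set has at most $k$ elements. Since $\sqrt y=O(y/\log(2y))$ for $y\ge1$, the length $\ell$ of a frame satisfies
$$\ell\le r_1\lceil n/k\rceil+r_2\bigl(\log k+\lceil\sqrt{n/k}\,\rceil\bigr)=O(L(n,k)).$$

### 4.2 Protocol analysis

We say that a frame *hits* $A$ if one of its sets does.

**Lemma 4.1.** *A random frame hits any fixed nonempty $A\subseteq N$ with probability at least $1-n^{-17}$.*

*Proof.* Let $a=|A|$. Suppose first that $a\le\sqrt{n/(2k)}$, and fix $v\in A$. In one partition, another member of $A$ falls into the group of $v$ with probability at most
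$$\frac{(a-1)(k-1)}{n-1}\le\frac{ak}n\le\sqrt{\frac k{2n}}.$$
So all the partitions fail with probability at most $(k/(2n))^{r_1/2}\le n^{-17}$.

Now let $a>\sqrt{n/(2k)}$. Let $s$ be the largest power of two not exceeding $\min\{k,\max\{1,n/(2a)\}\}$. Then $s=1$ or $as\le n/2$. So a random $s$-element set hits $A$ with probability at least
$$\frac{as}n\Bigl(1-\frac{(a-1)(s-1)}{n-1}\Bigr)\ge\frac{as}{2n}.$$
If $n/(2a)\le k$, then $s\ge n/(4a)$, and this probability is at least $1/8$. Otherwise $s=s^*\ge k/2$, and it is at least $ak/(4n)\ge\frac18\sqrt{k/n}$. In both cases, the sets of size $s$ from parts 2 and 3 all fail with probability at most $e^{-r_2/8}\le n^{-17}$. ∎

**Lemma 4.2.** *There is a cycle of $5n$ frames with the following property. In every execution, if $A_t\ne\emptyset$ in all rounds of an occurrence of the cycle, then at least $n$ of these rounds are successful.*

*Proof.* A *trace* is a sequence $B_1,\dots,B_{5n}$ of nonempty subsets of $N$ such that
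$$\sum_{i=1}^{5n}|B_i\triangle B_{i-1}|\le3n,\qquad\text{where }B_0=\emptyset .$$
A trace is determined by two lists. The first names the stations that enter or leave, in order, and is padded to length $3n$. The second is a nondecreasing sequence of $5n$ integers in $[0,3n]$, which tells how many of these changes lead to each $B_i$. Hence there are at most $n^{3n}2^{8n}$ traces.

Choose $5n$ independent random frames, and fix a trace. By Lemma 4.1, the probability that frame $i$ fails to hit $B_i$ for at least $n$ values of $i$ is at most $2^{5n}n^{-17n}$. The sum over all traces is at most $2^{13n}n^{-14n}\le n^{-n}<1$. So we can fix the frames in such a way that, for every trace, frame $i$ hits $B_i$ for more than $4n$ values of $i$.

Suppose that $A_t\ne\emptyset$ throughout an occurrence of this cycle, and that it has fewer than $n$ successes. Follow the set $A_t$ through the occurrence, counting its initial members as insertions. A station is removed only after a success, so there are fewer than $n$ removals. Since $|A_t|\le n$, there are fewer than $2n$ insertions.

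Let $B_i$ be the value of $A_t$ in the first round of frame $i$. These sets form a trace, so more than $4n$ frames hit their $B_i$. The set $A_t$ changes inside fewer than $3n$ frames. Thus more than $n$ frames hit their $B_i$ while $A_t=B_i$ throughout. Each of them contains a success, a contradiction. ∎

The Frames protocol repeats the cycle of Lemma 4.2 forever.

**Theorem 4.3.** *The Frames protocol has restrain $k$ and is stable at every rate $\rho\le1/(5\ell)$, where $\ell=O(L(n,k))$. Against the $(\rho,b)$ adversary with such a rate, it stores at most $2n+b$ packets at the end of any round.*

*Proof.* Fix a round $t$. Let $s\le t$ be the last round with $A_s=\emptyset$, or $s=0$ if there is none. The system is empty after round $s$. The next $\tau=t-s$ rounds contain at least $\tau/(5n\ell)-2$ whole cycles, and Lemma 4.2 applies to each of them. So the number of packets after round $t$ is at most
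$$\rho\tau+b-n\Bigl(\frac\tau{5n\ell}-2\Bigr)\le2n+b .\qquad∎$$

Theorems 3.2, 3.6 and 4.3 together give the main result.

**Corollary 4.4.** *For all $n\ge2$ and $1\le k\le n$, the best throughput of a deterministic acknowledgment-based protocol with a global clock on a $k$-restrained channel, against leaky-bucket adversaries of arbitrary burstiness, is*
$$\Theta\left(\min\left\{\frac{k\log(2n/k)}{n\log n},\ \frac1{\log^2n}\right\}\right),$$
*with absolute implied constants.*

## References

[1] N. Alon, A. Bar-Noy, N. Linial, D. Peleg. A lower bound for radio broadcast. *J. Comput. Syst. Sci.* 43 (1991).

[2] I. Banicescu, T. Chakraborty, S. Gilbert, M. Young. A survey on adversarial contention resolution. arXiv:2403.03876.

[3] Z. Cai, K. Chen, S. Du, T. Kopelowitz, S. Pettie, B. Plosk. Contention resolution, with and without a global clock. arXiv:2602.12070.

[4] B. S. Chlebus, E. Hradovich, T. Jurdziński, M. Klonowski, D. R. Kowalski. Energy efficient adversarial routing in shared channels. *SPAA* 2019. arXiv:1810.11441.

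[5] B. S. Chlebus, D. R. Kowalski, M. A. Rokicki. Maximum throughput of multiple access channels in adversarial environments. *Distributed Computing* 22 (2009).

[6] B. S. Chlebus, D. R. Kowalski, M. A. Rokicki. Adversarial queuing on the multiple access channel. *ACM Trans. Algorithms* 8 (2012).

[7] A. E. F. Clementi, A. Monti, R. Silvestri. Distributed broadcast in radio networks of unknown topology. *Theor. Comput. Sci.* 302 (2003).

[8] C. Di, D. Proietti, I. E. Telatar, T. J. Richardson, R. L. Urbanke. Finite-length analysis of low-density parity-check codes on the binary erasure channel. *IEEE Trans. Inf. Theory* 48 (2002).

[9] P. Garncarek, T. Jurdziński, D. R. Kowalski. Local queuing under contention. *DISC* 2018.

[10] P. Garncarek, T. Jurdziński, D. R. Kowalski. Stable memoryless queuing under contention. *DISC* 2019.

[11] L. A. Goldberg, J. Lapinskas. The instability of all backoff protocols. arXiv:2602.21315.

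[12] E. Hradovich, M. Klonowski, D. R. Kowalski. Contention resolution on a restrained channel. *ICPADS* 2020. arXiv:1808.02216.

[13] J. Komlós, A. G. Greenberg. An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels. *IEEE Trans. Inf. Theory* 31 (1985).

[14] J. Ziv, A. Lempel. Compression of individual sequences via variable-rate coding. *IEEE Trans. Inf. Theory* 24 (1978).

## A Conclusions and discussions

Corollary 4.4 shows how much a fixed timetable gains from additional power. For $k\le n^{1-\varepsilon}$ with fixed $\varepsilon>0$, the best throughput is proportional to $k$. It reaches order $1/\log^2n$ at $k=\Theta(n/(\log n\log\log n))$. Beyond that point, even removing the restrain altogether gains only a constant factor.

The upper bounds use two features of the model. The adversary may choose its burstiness after seeing the protocol, and a station's decision depends only on its name, the global time and whether it has a packet. We make no claim about a fixed small burstiness, or about stations that use queue lengths, local timers or random bits hidden from the adversary. We leave open an explicit construction of a protocol with throughput $\Omega(1/L(n,k))$.
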